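# Euclidean Gradient Aggregation Can Converge to Dominated Policies in Tabular Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective reinforcement learning (RL) algorithms often reweight policy gradients at every step to keep them from conflicting. CoMOGA (Kim et al., 2024) does so in either the Fisher or the Euclidean metric, and its tabular convergence guarantee is stated for the former. We show that the guarantee cannot be extended to the latter. Consider any two-objective rule whose weights depend on the Gram matrix of the gradients up to scale. Suppose that at some point it is continuously differentiable and violates Nash's *independence of irrelevant alternatives* to first order. We construct a finite MDP with a uniform initial state distribution on which the rule, run with exact softmax gradients and sufficiently small steps, converges from the uniform policy to a strictly dominated policy. On a second MDP, from an open set of initial parameters, the limit is nearly the worst policy for both objectives when the discount factor is close to one, although a single policy is nearly the best for both. The condition holds for two-objective CoMOGA with unequal positive preferences, PCGrad, UPGrad, and CAGrad with $c\notin\{0,1\}$. Linear scalarization reaches the Pareto front on both MDPs.

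## 1 Introduction

An RL agent with several objectives must combine several policy gradients into one update. Linear scalarization (LS) uses fixed weights. Conflict-averse methods recompute the weights at each step, with the aim of sacrificing no objective. Kim et al. [1] brought this idea to constrained multi-objective RL with CoMOGA, on the hypothesis that avoiding conflicts protects against local optima.

CoMOGA measures its steps with a matrix $H$, which may be the Fisher information matrix or the identity. Its convergence theorem [1, Theorem 4.3] concerns the Fisher matrix, whereas its unconstrained experiments use the identity. There are two reasons to expect the theorem to extend. With one objective, Euclidean softmax policy gradient is globally convergent when every state has positive initial probability [2]. With several convex objectives, monotone gradient aggregation reaches the weak Pareto front [8].

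We show that it does not extend, even without safety constraints. Adaptive weights can create an attracting, strictly dominated limit on an MDP where no fixed weighting has one. In our construction the weights oscillate, and the speed at which each state learns oscillates with them. Two states then experience different average trade-offs between the objectives. Each rejects its own half of an exchange that would improve both objectives.

The construction needs only one property of the rule: at some Gram matrix, the weights react to a gradient component that cancels out of the update. This is a violation of independence of irrelevant alternatives (IIA), and it can be checked by computing one derivative. For sufficiently small steps, we obtain counterexamples for Euclidean CoMOGA with every positive preference, except equal preferences on exactly two objectives. We also obtain them for two-objective PCGrad, UPGrad, and CAGrad with $c\notin\{0,1\}$. Among smooth, scale-invariant two-objective rules that improve both objectives, weighted Nash bargaining is the only remaining candidate for a global guarantee.

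## 2 Related Work

**Gradient Aggregation.** Common rules include MGDA [7], PCGrad [3], CAGrad [4], Nash-MTL [6], and UPGrad [5]. Hu et al. [8] gave a unified analysis that yields Pareto stationarity in general, and weak Pareto optimality under convexity and monotone descent. Wang et al. [9] established stationarity guarantees in RL. Stationarity does not settle our question, since softmax gradients vanish near every deterministic policy. Quinton and Rey [5] observed that MGDA can stop at points that are only weakly optimal. Our limits are not even weakly optimal. Letcher [14] constructed differentiable games in which gradient methods fail to converge. In our examples the policy converges while the weights cycle.

**Softmax Policy Gradient.** Agarwal et al. [2] proved that in a finite MDP with rewards in $[0,1]$ and a positive initial distribution, exact softmax policy gradient with a constant learning rate at most $(1-\gamma)^3/8$ converges to the optimal value. Hence, under LS with positive weights and a small learning rate, every limit point is Pareto optimal. Convergence can take exponential time [11]. Known obstructions to global convergence include initial distributions without full support [10], tasks with different environments [12], and decentralized product policies [13]. These already affect a scalar objective, and none is present here. To our knowledge, convergence of the above rules to a strictly dominated policy was not previously known in the setting of [2].

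**Bargaining and Dynamics.** IIA is due to Nash [15], and Kalai [17] studied the weighted Nash solutions. Navon et al. [6] introduced the bargaining view of gradient aggregation. In that view, CoMOGA with both improvement constraints active is a weighted Kalai–Smorodinsky solution [16], which is the classical alternative to IIA. Our proofs use averaging for a van der Pol-type oscillator [18] and the ODE method for small-step recursions [19].

## 3 Background

**Multi-Objective MDP.** We consider finite MDPs with discount factor $\gamma$ and vector reward $R$. There are two objectives unless stated otherwise, and there are no safety constraints. The initial distribution is always uniform, with mass $\rho=1/|S|$ on each state. Policies are softmax, $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. Let $J=\mathbb E[\sum_t\gamma^tR(s_t,a_t)]$ and $g_i=\nabla_\theta J_i$. With $D(s)=\sum_t\gamma^t\Pr(s_t=s)$, the policy gradient formula [2] is

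$$
\partial J/\partial\theta_{s,a}=D(s)\,\pi(a|s)\,\big(Q(s,a)-V(s)\big). \tag{1}
$$

A policy is *strictly dominated* if another policy is strictly better in every objective.

**Aggregators.** Let $G=(g_i^Tg_j)_{ij}$ be the Gram matrix. An *aggregator* assigns to $G$ a weight vector $\nu(G)$ in the probability simplex, with $\nu(kG)=\nu(G)$ for all $k>0$.

**Definition 3.1 (Run).** An *$\epsilon$-run* is a sequence $\theta_{t+1}=\theta_t+\alpha_t\sum_i\nu_i(G(\theta_t))\,g_i(\theta_t)$ with $\alpha_t>0$, $\sum_t\alpha_t=\infty$, and $\|\theta_{t+1}-\theta_t\|\le\epsilon$ for all $t$.

Since the gradients are bounded, this covers small constant, Robbins–Monro, and normalized step sizes.

**Definition 3.2 (IIA Violation).** An aggregator *violates IIA* at a positive definite matrix $G_0$ if it is $C^1$ near $G_0$ and there is a vector $b$ with

$$
b^T\nu(G_0)=0,\qquad \frac{d}{dk}\Big|_{k=0}b^T\nu(G_0+k\,bb^T)\ne0. \tag{2}
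$$

To see the connection with Nash's axiom, note that the gains $(g_1^Tv,g_2^Tv)$ with $\|v\|\le1$ fill an ellipse. The rule selects the boundary point with normal $\nu$. Subtracting a small multiple of $bb^T$ from $G_0$ shrinks the ellipse but keeps that point, so IIA requires the weights to stay the same.

The derivative in (2) is cubic in $b$. In the construction we rescale $b$, possibly by a negative number, so that the derivative equals one. The vectors $\mathbf 1=(1,1)^T$ and $b$ form a basis.

## 4 Proposed Construction

This section has three parts: **1)** describing late training by an autonomous differential equation, **2)** designing an MDP for which that equation has a stable cycle, and **3)** deducing convergence to a dominated policy.

### 4.1 Transformation to an Autonomous System

The actions are $0,1,\dots,m$, and we write $\lambda=1/(m+1)$. One state is absorbing and gives no reward. In every other state, the *idle* action $0$ gives no reward and leads to the absorbing state. Each action $a\ge1$ gives reward $-c_{s,a}$, and we call $c_{s,a}\in\mathbb R^2$ its *penalty*. The policy that always idles has $J=(0,0)$.

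Near this policy, the other actions have probabilities of order $1/T$, where $T_{t+1}=T_t+\alpha_t$. We therefore define

$$
q_{s,a}=\frac{e^{\theta_{s,0}-\theta_{s,a}}}{\rho\,T},\qquad a\ge1. \tag{3}
$$

Appendices A.3 and A.4 show that, in the time $\tau=\log T$, the iterates track

$$
\frac{d}{d\tau}\log q_{s,a}=\frac{\nu^Tc_{s,a}}{q_{s,a}}+\sum_{a'\ge1}\frac{\nu^Tc_{s,a'}}{q_{s,a'}}-1,\qquad \nu=\nu(\mathcal G(q)), \tag{4}
$$

where

$$
\mathcal G(q)=\sum_s\Gamma_s,\qquad 
\Gamma_s=\sum_{a\ge1}\frac{c_{s,a}c_{s,a}^T}{q_{s,a}^2}+\Big(\sum_{a\ge1}\frac{c_{s,a}}{q_{s,a}}\Big)\Big(\sum_{a\ge1}\frac{c_{s,a}}{q_{s,a}}\Big)^T.
$$

If $q$ stays in a compact subset of the positive orthant, the policy converges to the idle policy.

### 4.2 Oscillator and Traps

Call action $1$ the *probe* and actions $2,\dots,m$ the *ballast*. Let $\delta=1/10$, let $\eta>0$ be small, and put $n=\eta^{-4}$. The nonabsorbing states are listed below. The constants $\mu_j>0$ and $\sigma_j$ are specified in Appendix A.2.

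| Type | Probe penalty | Ballast penalty | Number of states |
|---|---|---|---|
| Base $j=1,2$ | $\mathbf 1+\sigma_jb$ | $\mathbf 1+\sigma_jb$ | $\lceil n\mu_j\rceil$ |
| Fast sensor | $\mathbf 1+b/\eta$ | $\mathbf 1+b/\eta$ | $\lceil n\mu_3\rceil$ |
| Slow sensor | $\mathbf 1+b/\sqrt\eta$ | $\mathbf 1$ | $\lceil n\mu_4\rceil$ |
| Trap $\pm$ | $-\delta\mathbf 1\pm b/\eta$ | $\mathbf 1\mp b/\eta$ | one of each |

The probe of each trap leads to the other trap. Every other action leads to the absorbing state. The rewards of the two trap probes sum to $2\delta\mathbf 1$, so the idle policy is strictly dominated.

The base states hold $\mathcal G/n$ near $G_0$. The sensors respond with a delay to $u=b^T\nu/\eta$ and add multiples of $bb^T$ to $\mathcal G$. By (2), this feeds back into $u$, and we tune the feedback so that $u$ oscillates.

The trap probes have scalarized penalties $\pm u-\delta$. For any fixed $u$, at least one of these is negative, so at least one probe would be learned. When $u$ oscillates, the ballast makes each trap learn faster, on average, while its probe is penalized. This suppresses both probes.

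We call a periodic orbit *stable* if all its nontrivial Floquet multipliers lie in the open unit disk.

**Proposition 4.1.** *Suppose $\nu$ violates IIA at $G_0$. Let $\mathcal U$ be an open neighborhood of $G_0$, consisting of positive definite matrices, on which $\nu$ is $C^1$. The constants above can be chosen so that (4) has a stable periodic orbit in the positive orthant on which $\mathcal G(q)/n\in\mathcal U$.*

The proof is in Appendices A.1 and A.2.

### 4.3 Convergence Analysis

The first theorem shows that the failure is robust to the initialization and can cost almost the whole range of both objectives.

**Theorem 4.2.** *Suppose $\nu$ violates IIA at $G_0$. There are a finite deterministic MDP with uniform initial distribution and constants $C_0,C_1>0$ such that the following hold for every $\gamma\in[0,1)$.*

1. *There are $\epsilon>0$ and a nonempty open set of initial parameters from which every $\epsilon$-run converges to a policy with $J_1=J_2=0$.*
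2. *Some policy has $J_1=J_2=C_0/(1-\gamma)$, and every policy has $-C_1\le J_i\le C_0/(1-\gamma)+C_1$.*
3. *If both entries of $G_0\nu(G_0)$ are positive, every step of these runs has positive inner product with both gradients.*

If each objective is rescaled to have range $[0,1]$, the limit scores $O(1-\gamma)$ on both, while another policy scores $1-O(1-\gamma)$ on both. The case $\gamma=0$ gives a counterexample in contextual bandits.

The second theorem removes the freedom to choose the initialization.

**Theorem 4.3.** *Suppose $\nu$ violates IIA at some $G_0$. For every $\gamma\in(0,1)$, there are a finite deterministic MDP with uniform initial distribution and $\epsilon>0$ such that every $\epsilon$-run from $\theta_0=0$ converges to a strictly dominated policy.*

The proofs are in Appendices A.4 and A.5. They use the values of $\nu$ only near the ray through $G_0$. Elsewhere, any weights in the simplex are allowed.

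## 5 Application to Existing Methods

Take a preference $\omega\ge0$ with $\|\omega\|_\infty=1$. With $H=I$ and no safety constraints, CoMOGA solves

$$
\min_\Delta\|\Delta\|^2\quad\text{s.t.}\quad g_i^T\Delta\ge\omega_i\epsilon_t\|g_i\|\quad\forall i, \tag{5}
$$

and clips the solution to length $\epsilon_t$. The modified version analyzed in [1] forms $v=\sum_i\nu_ig_i$ from the normalized multipliers of (5). It then steps by $\epsilon_tv/\min(\max(\|v\|,g_{\min}),g_{\max})$. With two objectives, both versions produce $\epsilon$-runs when $\sum_t\epsilon_t=\infty$ and $\sup_t\epsilon_t$ is small enough.

**Corollary 5.1.** *The following two-objective rules violate IIA at a matrix with $G_0\nu(G_0)>0$, so all parts of Theorems 4.2 and 4.3 apply to them:*

- *CoMOGA with $H=I$ and unequal positive preferences;*
- *PCGrad and UPGrad;*
- *CAGrad with parameter $c>0$, $c\ne1$.*

**Corollary 5.2.** *Let $\gamma\in(0,1)$, and let $\omega$ be a positive preference on $N\ge2$ objectives, other than $\omega=(1,1)$ with $N=2$. There is a finite MDP with uniform initial distribution on which CoMOGA with $H=I$ converges from $\theta_0=0$ to a strictly dominated policy, whenever $\sum_t\epsilon_t=\infty$ and $\sup_t\epsilon_t$ is small enough.*

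In the excluded case, CoMOGA moves along the bisector of the two gradients, which is the Nash-MTL direction. The next result concerns rules that, like CoMOGA, are unaffected by rescaling each objective separately.

**Corollary 5.3.** *Suppose that, for linearly independent gradients, an aggregator moves along $g_1/\|g_1\|+k(z)\,g_2/\|g_2\|$, where $z$ is their cosine and $k>0$ is $C^1$. Suppose this direction has positive inner product with both gradients. Then the aggregator violates IIA somewhere, unless there is a constant $a>0$ such that its direction is always*

$$
\arg\max_{\|v\|\le1}\ \log(g_1^Tv)+a\log(g_2^Tv).
$$

The corollaries are proved in Appendix A.6.

## 6 Conclusions and Limitations

We have shown that a first-order form of IIA is necessary for a smooth two-objective aggregator to inherit the global convergence of Euclidean softmax policy gradient. In particular, the Fisher matrix in CoMOGA's guarantee cannot be replaced by the identity.

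We do not prove that IIA is sufficient. Our results say nothing about MGDA, Nash-MTL, or aggregation in the Fisher metric. The MDPs are large and depend on the rule, and the admissible step length depends on the MDP. The nearly maximal gap is proved for an open set of initializations, whereas from the uniform policy we prove only strict domination.

## A Proofs

We use two standard facts about a stable periodic orbit of a $C^1$ vector field [18]. It attracts a neighborhood exponentially. It also persists, with nearby period and multipliers, under $C^1$-small perturbations of the field. Dots denote derivatives in $\tau$.

### A.1 The Core System

**Lemma A.1.** *Let $f(x)=5x+(1+x)^{-2}-1$. For all sufficiently small $\lambda>0$, the system*

$$
\dot x=u-x,\qquad \dot y=u-\lambda y,\qquad u=2x-y+\lambda f(x), \tag{6}
$$

$$
\dot p_\pm=(1-\lambda)(1\mp u)+\lambda\frac{\pm u-\delta}{R_\pm}-p_\pm,\qquad
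\dot R_\pm=\lambda\,\frac{\pm u-\delta-R_\pm(1\mp u)}{p_\pm} \tag{7}
$$

*has a stable periodic orbit on which $|x|<1$ and $p_\pm,R_\pm>0$.*

*Proof.* Set $x=r\cos\phi$, $y-x=r\sin\phi$, and $d_\pm=p_\pm-(1\mp x)$. We work with $0<r<1$, $R_\pm>0$, and small $d_\pm$. Since $\dot\phi=1+O(\lambda)$, we may use $\phi$ as time. With $u_0=r(\cos\phi-\sin\phi)$,

$$
\begin{aligned}
dr/d\phi&=\lambda\big[f(r\cos\phi)\cos\phi-r(\cos\phi+\sin\phi)\sin\phi\big]+O(\lambda^2),\\
dR_\pm/d\phi&=\lambda\,\frac{1-\delta-(1+R_\pm)(1\mp u_0)}{1\mp r\cos\phi+d_\pm}+O(\lambda^2),\\
dd_\pm/d\phi&=-d_\pm+O(\lambda).
\end{aligned}
$$

The right-hand sides are smooth in all variables, including $\lambda$. Writing $Z=(r,R_+,R_-)$, the period map therefore has the form

$$
(Z,d)\mapsto\big(Z+2\pi\lambda\,\Psi(Z,d,\lambda),\ e^{-2\pi}d+O(\lambda)\big)
$$

with $\Psi$ smooth.

The mean of $(1\mp r\cos\phi)^{-1}$ is $(1-r^2)^{-1/2}$. The mean of $\cos\phi\,(1+r\cos\phi)^{-2}$ is $-r(1-r^2)^{-3/2}$. Hence the components of $\Psi(Z,0,0)$ are

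$$
r\big(2-(1-r^2)^{-3/2}\big)\qquad\text{and}\qquad(1-\delta)(1-r^2)^{-1/2}-1-R_\pm.
$$

They vanish when $(1-r^2)^{-1/2}=2^{1/3}$ and $R_\pm=0.9\cdot2^{1/3}-1>0$. At this point, their Jacobian $K$ is triangular with negative diagonal.

Apply the implicit function theorem to the equations $\Psi=0$ and $(e^{-2\pi}-1)d+O(\lambda)=0$. It gives a nearby fixed point for small $\lambda$, at which the period map has derivative

$$
\begin{pmatrix}I+2\pi\lambda K+o(\lambda)&O(\lambda)\\O(\lambda)&e^{-2\pi}I+O(\lambda)\end{pmatrix}.
$$

The diagonal blocks have separated spectra, so eliminating the off-diagonal blocks changes them by $O(\lambda^2)$. All eigenvalues thus lie in the open unit disk for small $\lambda>0$. The required inequalities hold on the limiting orbit, and hence for small $\lambda$. ∎

### A.2 Proof of Proposition 4.1

Fix $m\ge2$ so that Lemma A.1 applies to $\lambda=1/(m+1)$. We then let $\eta\to0$.

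**Step 1: Symmetric coordinates.** Let $\mathcal S_1$ be the subspace on which actions with equal penalties in the same state have equal $q$. Let $\mathcal S_2\subset\mathcal S_1$ be the subspace on which states of the same type also agree. Both are invariant under (4).

On $\mathcal S_1$, describe a state by $p=\lambda q_{s,2}$ and $R=q_{s,1}/q_{s,2}$. Then (4) becomes

$$
\dot p=(1-\lambda)\nu^Tc_{s,2}+\lambda\frac{\nu^Tc_{s,1}}R-p,\qquad 
\dot R=\lambda\,\frac{\nu^Tc_{s,1}-R\,\nu^Tc_{s,2}}p.
$$

Recall that $\nu^T\mathbf 1=1$ and $\nu^Tb=\eta u$. For the traps, these equations are exactly (7).

Base states and fast sensors have $R=1$. For them we write $p=1+\eta\xi_j$ and $p=1+x$, respectively. For slow sensors we write $p=1+\lambda\sqrt\eta\,\chi$ and $R=1+\lambda\sqrt\eta\,y$. This gives the exact equations

$$
\dot\xi_j=\sigma_ju-\xi_j,\qquad \dot x=u-x,\qquad 
\dot y=\frac{u-\lambda y}{1+\lambda\sqrt\eta\,\chi},\qquad
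\dot\chi=\frac{u-\lambda y}{1+\lambda\sqrt\eta\,y}-\chi. \tag{8}
$$

Thus $X=(\xi_1,\xi_2,x,y,\chi,p_\pm,R_\pm)$ gives nine coordinates on $\mathcal S_2$, whatever the value of $\eta$.

**Step 2: Choice of constants.** Set

$$
\mu_3=\frac{\lambda\eta^3}{1-\lambda},\qquad \mu_4=\frac{(1-\lambda)\eta^{3/2}}{4\lambda^3(1-2\lambda)}.
$$

Let $\Gamma_3^0$ and $\Gamma_4^0$ be the matrices $\Gamma_s$ of a fast and a slow sensor at $p=R=1$. Then $\mu_3\Gamma_3^0+\mu_4\Gamma_4^0=O(\sqrt\eta)$. Expand

$$
G_0-\mu_3\Gamma_3^0-\mu_4\Gamma_4^0=M_0\mathbf 1\mathbf 1^T+M_1(\mathbf 1b^T+b\mathbf 1^T)+M_2bb^T. \tag{9}
$$

This matrix is positive definite for small $\eta$, so $M_0>0$ and $M_0M_2>M_1^2$. Put $\bar\sigma=M_1/M_0$ and $\varsigma=(M_2/M_0-\bar\sigma^2)^{1/2}$. For a constant $k>0$, define

$$
\sigma_1=\bar\sigma+k\varsigma,\qquad \sigma_2=\bar\sigma-\varsigma/k,\qquad (\mu_1,\mu_2)=\frac{M_0\,(1,k^2)}{(1-\lambda)(1+k^2)}.
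$$

With $c_j=\mathbf 1+\sigma_jb$, the matrix (9) equals $(1-\lambda)\sum_{j=1}^2\mu_jc_jc_j^T$. These constants converge as $\eta\to0$.

Let $\mathcal L(W)=b^TD\nu(G_0)[W]$, so that $\mathcal L(bb^T)=1$. At $\eta=0$, define $\ell_j=-2(1-\lambda)\mu_j\mathcal L(c_jc_j^T)$.

The two-point distribution that puts mass proportional to $\mu_j$ on $\sigma_j$ has mean $\bar\sigma$, variance $\varsigma^2$, and third central moment $\varsigma^3(k-1/k)$. It follows that $\ell_1\sigma_1+\ell_2\sigma_2$ equals $-2M_0\varsigma^3(k-1/k)$ plus a term independent of $k$. We can therefore fix $k$ so that

$$
\ell_1\sigma_1+\ell_2\sigma_2=2+5\lambda+\frac1{1-2\lambda}. \tag{10}
$$

**Step 3: The limit $\eta\to0$.** All estimates in this step hold in $C^1$ on compact sets of $X$ with $x>-1$ and $p_\pm,R_\pm>0$.

A base state or fast sensor with penalty $c$ has $\Gamma_s=(1-\lambda)cc^T/p^2$. A slow sensor, with $c=\mathbf 1+b/\sqrt\eta$, has

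$$
\Gamma_s=\lambda^2\Big[\frac{2cc^T}{p^2R^2}+\frac{(m-1)(c\mathbf 1^T+\mathbf 1c^T)}{p^2R}+\frac{m(m-1)\mathbf 1\mathbf 1^T}{p^2}\Big]
=\Gamma_4^0-\frac{4\lambda^3}{\sqrt\eta}(\chi+y)\,bb^T+O(1).
$$

Every $\Gamma_s$ is $O(\eta^{-2})$. Hence the traps and the rounding of the state counts contribute $O(\eta^2)$ to $\mathcal G/n$. Summing over states gives

$$
\frac{\mathcal G}n=G_0+\eta\Big[-2(1-\lambda)\sum_{j=1}^2\mu_j\xi_jc_jc_j^T+\Phi\,bb^T\Big]+o(\eta),
$$

where

$$
\Phi=\lambda\big((1+x)^{-2}-1\big)-\frac{1-\lambda}{1-2\lambda}(\chi+y).
$$

Since $\nu$ is $C^1$ and $b^T\nu(G_0)=0$, the function $u=b^T\nu(\mathcal G/n)/\eta$ converges in $C^1$ to $\ell_1\xi_1+\ell_2\xi_2+\Phi$. The vector field (7)–(8) therefore converges in $C^1$ as well.

In the limiting system, each of the three quantities

$$
\xi_1-\sigma_1x,\qquad \xi_2-\sigma_2x,\qquad \chi-\frac{x-\lambda y}{1-\lambda}
$$

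satisfies $\dot d=-d$. Where they vanish, (10) gives $u=2x-y+\lambda f(x)$, and the system reduces to (6)–(7). By Lemma A.1, the limiting system has a stable periodic orbit.

By persistence, the system on $\mathcal S_2$ has one for small $\eta$. On this orbit $q>0$ and $\mathcal G/n\in\mathcal U$. Let $P$ be its period.

**Step 4: Stability off the symmetric subspace.** The remaining multipliers come from $\mathcal S_1/\mathcal S_2$ and from the quotient of the whole space by $\mathcal S_1$.

For $\mathcal S_1/\mathcal S_2$, consider two states of the same type. They receive the same input $u$, so their linearized difference is governed by the Jacobian of (8) with $u$ held fixed. This Jacobian is $-1$ for base states and fast sensors. For slow sensors it is

$$
\begin{pmatrix}-\lambda&0\\-\lambda&-1\end{pmatrix}+O(\sqrt\eta).
$$

The corresponding multipliers lie in the open unit disk for small $\eta$. There is only one trap of each type.

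For the other quotient, let $\Sigma_s=\sum_{a\ge1}\nu^Tc_{s,a}/q_{s,a}$. If $c_{s,a}=c_{s,a'}$, then (4) gives

$$
\frac d{d\tau}(q_{s,a}-q_{s,a'})=-(1-\Sigma_s)(q_{s,a}-q_{s,a'}).
$$

Summing (4) over $a$ and averaging over a period shows that $\Sigma_s$ has mean $m/(m+1)$. These multipliers therefore equal $e^{-\lambda P}<1$. ∎

### A.3 Tracking the Orbit

Fix the construction and the orbit from Proposition 4.1. We measure distances in the coordinates $\log q$.

**Lemma A.2.** *There are $\kappa>0$, an open neighborhood $\mathcal N_0$ of the orbit, and a compact set $\mathcal N\supset\mathcal N_0$ with the following property. Consider a $\kappa$-run on any MDP whose states include those of the table. Let $T_0>0$ and $T_{t+1}=T_t+\alpha_t$, and let each $q_{s,a}$ be a fixed positive multiple of $e^{\theta_{s,0}-\theta_{s,a}}/T$. Suppose that $q$ starts in $\mathcal N_0$. Suppose also that, for some constant $B\ge1$, at every step with $q\in\mathcal N$,*

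$$
\Big\|T\frac{\partial J}{\partial\theta_{s,a}}+\frac{c_{s,a}}{q_{s,a}}\Big\|\le\kappa\ \text{ for all these }s\text{ and }a\ge1,\qquad \Big\|\frac{T^2G}B-\mathcal G(q)\Big\|\le\kappa. \tag{11}
$$

*Then $q\in\mathcal N$ and $T^2G/(Bn)\in\mathcal U$ at all steps, and $\pi(0|s)\to1$ in each of these states.*

*Proof.* By exponential attraction, there are $C\ge1$ and $\tau_1>0$ with the following property for all small $r$. A solution of (4) that starts within $r$ of the orbit stays within $Cr$, and is within $r/2$ from time $\tau_1$ on. Let $\mathcal N_0$ be the open $r$-neighborhood and $\mathcal N$ the closed $(C+1)r$-neighborhood. Choose $r$ so small that $\mathcal G(\mathcal N)/n\subset\mathcal U$.

Suppose $q\in\mathcal N$, and put $h=\alpha_t/T_t$. For small $\kappa$, the matrix $T^2G/(Bn)$ lies in a fixed compact subset of $\mathcal U$. The step length $h\,(T^2\nu^TG\nu)^{1/2}$ is therefore at least a constant times $h$, which gives $h=O(\kappa)$. Also, $\nu(G)=\nu(\mathcal G(q))+O(\kappa)$.

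The partial derivatives at a state sum to zero, and $\log T$ increases by $h+O(h^2)$. Hence (11) gives

$$
\log q_{t+1}=\log q_t+h\,\big(F(q_t)+O(\kappa)\big),
$$

where $F$ is the right-hand side of (4). The constants depend only on $\nu$ and the fixed construction.

Group the steps into consecutive blocks, closing a block once its values of $h$ sum to at least $\tau_1$. By Grönwall's inequality, the iterates in a block stay within $O(\kappa)$ of the solution of (4) with the same starting point. Choose $\kappa$ so that this error is less than $r/2$. A block that starts in $\mathcal N_0$ then stays in $\mathcal N$ and ends in $\mathcal N_0$. Induction gives $q\in\mathcal N$ at all steps, and $T_t\to\infty$ gives the last claim. ∎

### A.4 Proof of Theorem 4.2

Use the MDP of Section 4.2, which does not depend on $\gamma$. If $G_0\nu(G_0)>0$, take $\mathcal U$ so small that $G\nu(G)>0$ on it.

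Define $q$ by (3). For $q\in\mathcal N$ and $a\ge1$,

$$
\pi(a|s)=\frac{1+O(1/T)}{\rho Tq_{s,a}}.
$$

Consequently, $V(s)=O(1/T)$, $Q(s,a)=-c_{s,a}+O(1/T)$, and $D(s)=\rho+O(1/T)$ in every nonabsorbing state. The gradient at the absorbing state is zero. By (1), both bounds in (11) hold with $B=1$ once $T_0$ is large.

Fix such a $T_0$. The parameters for which $q\in\mathcal N_0$ form a nonempty open set, so Lemma A.2 proves part 1. It also proves part 3, since $g_i^T(\theta_{t+1}-\theta_t)=\alpha_t(G\nu)_i$.

For part 2, let $C_0=2\rho\delta$. The policy that probes in both traps and idles elsewhere has $J=C_0\mathbf 1/(1-\gamma)$.

Any episode that starts in a trap consists of $j\le\infty$ probes, followed by at most one other rewarded action. The probes earn

$$
\sum_{t<j}\gamma^t\big(\delta\mathbf 1\mp(-1)^tb/\eta\big),
$$

and $|\sum_{t<j}(-\gamma)^t|\le1$. Any other episode contains at most one rewarded action. The bounds follow with $C_1=\|b\|_\infty/\eta+\max_{s,a}\|c_{s,a}\|_\infty$. ∎

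### A.5 Proof of Theorem 4.3

We add a state that briefly penalizes all nonidle actions and thereby carries the uniform policy into $\mathcal N_0$.

Fix a point $q^*$ on the orbit. Take $B$ copies of all the states in the table, and change their penalties to $c_{s,a}/q^*_{s,a}$. Call these states *ordinary*. Add an absorbing state and a *hazard* state $o$. All nonidle actions in ordinary states, including the trap probes, now lead to $o$. In $o$, the idle action has reward zero, every other action has reward $-e^\Lambda\mathbf 1$, and all actions lead to the absorbing state.

We will choose a small $\beta\in(0,1)$, a large $B$, a large $\Lambda$, and a small $\epsilon$, in that order. Put

$$
T_0=\gamma m\Lambda/\rho,\qquad L_0=e^{-\sqrt\Lambda},\qquad L_1=\beta T_0.
$$

Let $L$ denote the sum of the step sizes used so far. Write $E_{s,a}=e^{\theta_{s,0}-\theta_{s,a}}$ and $Y_s=1-\pi(0|s)$. Starting from $\theta_0=0$, the $B$ copies remain identical, and all $E_{o,a}$ have a common value $E_o$.

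We first study the flow $d\theta/dL=\sum_i\nu_i(L)g_i$ with arbitrary piecewise constant weights in the simplex. All estimates are uniform in these weights.

**The hazard.** We have $D(o)=\rho(1+\gamma\sum_sY_s)\in[\rho,1]$, where the sum is over ordinary states. By (1), $E_o$ increases from $1$, and

$$
\frac{dE_o}{dL}=D(o)\,e^\Lambda\frac{(m+1)E_o^2}{(E_o+m)^2}\in\big[\lambda\rho e^\Lambda,\ e^\Lambda/\lambda\big]. \tag{12}
$$

The hazard adds $\psi\mathbf 1$ to the effective penalty of each ordinary nonidle action, where $\psi=\gamma e^\Lambda Y_o$. From (12),

$$
\psi\le e^\Lambda Y_o\le\frac1{\lambda^2\rho L}, \tag{13}
$$

and $1/\psi=O(L+e^{-\Lambda})$. Since $e^z\ge1+z$, the lower bound on the growth of $E_o$ also holds for discrete steps. Thus (13) holds along every run as well.

In an ordinary state, (1) gives

$$
\frac{d\log E_{s,a}}{dL}=\rho\Big[\psi\,\pi(0|s)\big(Y_s+\pi(a|s)\big)+O(Y_s)\Big], \tag{14}
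$$

with a constant independent of $B$ and $\Lambda$.

**Phase 1: $L\le L_0$.** Here $\Lambda\to\infty$, and constants may depend on $B$. Use the time $\Omega=\rho\int_0^L\psi$. Then

$$
\frac{d\log E_o}{d\Omega}=\frac{m+1}{\gamma m}\cdot\frac{D(o)}\rho\cdot\frac{E_o}{E_o+m}. \tag{15}
$$

This rate lies between positive constants, and $\log E_o(L_0)=\Lambda-\sqrt\Lambda+O(1)$ by (12). Hence $\Omega(L_0)=\Theta(\Lambda)$.

In the time $\Omega$, the error term in (14) is $O(1/\psi)=O(e^{-\sqrt\Lambda})$. Without that term, every $E_{s,a}$ would equal the solution of

$$
\frac{d\bar E}{d\Omega}=\frac{(m+1)\bar E^2}{(\bar E+m)^2},\qquad \bar E(0)=1.
$$

This solution satisfies $\bar E\ge1+\lambda\Omega$ and $\bar E\sim(m+1)\Omega$. Within unit distance of it, in logarithmic coordinates, the unperturbed field has Lipschitz constant $O(1/(1+\Omega))$. Grönwall's inequality therefore gives, throughout this phase,

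$$
|\log(E_{s,a}/\bar E)|\le\Lambda^{O(1)}e^{-\sqrt\Lambda}=o(1).
$$

In particular, $D(o)/\rho=1+O(1/(1+\Omega))$. Since $E_o$ grows exponentially in $\Omega$, integrating (15) gives $(m+1)\Omega(L_0)\sim\gamma m\Lambda$. Thus $E_{s,a}(L_0)=(1+o(1))\rho T_0$.

**Phase 2: $L_0\le L\le L_1$.** While all ordinary $E_{s,a}$ are at least $\rho T_0/2$, (14) gives

$$
|d\log E_{s,a}/dL|\le C_2(\psi+1)/T_0,
$$

with $C_2$ independent of $B$ and $\Lambda$. By (13), $\int_{L_0}^{L_1}\psi=o(T_0)$. For small $\beta$, the lower bound on $E_{s,a}$ therefore persists, and

$$
\big|\log\big(E_{s,a}(L_1)/(\rho T_0)\big)\big|\le C_2\beta+o(1).
$$

For $L\ge L_1$, set $T=T_0+L-L_1$ and $q_{s,a}=q^*_{s,a}E_{s,a}/(\rho T)$. Fix $\beta$ so that $\mathcal N_0$ contains the sup-norm ball of radius $3C_2\beta$ about $\log q^*$. For each $B$ and all large $\Lambda$, the flow lies in the ball of radius $2C_2\beta$ at time $L_1$.

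**From the flow to the run.** For fixed $B$ and $\Lambda$, the gradients are bounded, so $\theta$ stays in a compact set while $L\le L_1$. On this set, the $\theta_{o,0}$ coordinates of both gradients are bounded below by a positive constant. An $\epsilon$-run therefore has $\alpha_t=O(\epsilon)$ during this time.

By Grönwall's inequality, the run stays within $O(\epsilon)$ of the flow driven by the run's own weights. For small $\epsilon$, its first iterate with $L\ge L_1$ has $q\in\mathcal N_0$.

**Phase 3: $L\ge L_1$.** We verify (11), with constants independent of $B$ and $\Lambda$. For $q\in\mathcal N$ we have $Y_s=O(1/\Lambda)$, and (13) gives $\psi=O(1/(\beta\Lambda))$. Thus, in ordinary states,

$$
T\,\partial J/\partial\theta_{s,a}=-c_{s,a}/q_{s,a}+O(1/(\beta\Lambda)).
$$

Once $\Lambda$ is large relative to $B$, we have $D(o)\le2\rho$. Each hazard coordinate of the gradients is then at most $D(o)e^\Lambda Y_o=O(1/L)$ in absolute value. Since $T\le L/\beta$,

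$$
T^2G/B=\mathcal G(q)+O(1/(\beta\Lambda))+O(1/(\beta^2B)).
$$

Choose $B$, and then $\Lambda$, so that (11) holds, and take $\epsilon\le\kappa$. By Lemma A.2 and (13), the policy converges to the idle policy, which has $J=(0,0)$.

Finally, consider a policy that plays the two trap probes of one copy with small probabilities proportional to $q^*_{s,1}$, and otherwise idles. Its value is a positive multiple of $\mathbf 1$, so the limit is strictly dominated. ∎

### A.6 Proofs of the Corollaries

Because $b^T\nu(G_0)=0$, condition (2) can be checked using any positive $C^1$ multiple $\tilde\nu$ of $\nu$. We write $\tilde\nu'$ for its derivative at $G_0$ in the direction $bb^T$.

*Proof of Corollary 5.1.*

**CoMOGA.** By symmetry, let $\omega=(1,w)$ with $0<w<1$. Near $G_0=I$, both constraints of (5) are active, so $\tilde\nu=G^{-1}(\sqrt{G_{11}},w\sqrt{G_{22}})^T$. For $b=(w,-1)$ we get $\tilde\nu'=(w^2/2,w/2)$. Hence $b^T\tilde\nu'=w(w^2-1)/2\ne0$, and $G_0\tilde\nu=(1,w)>0$.

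**PCGrad and UPGrad.** When $G_{12}<0$, both rules combine, with equal weights, the projection of each gradient orthogonal to the other. Thus $\tilde\nu=(1-G_{12}/G_{11},\,1-G_{12}/G_{22})$. Take

$$
G_0=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad b=(3,-4).
$$

Then $\tilde\nu=(2,3/2)$ and $\tilde\nu'=(3,2)$. Hence $b^T\tilde\nu'=1$, and $G_0\tilde\nu=(1/2,1)>0$.

**CAGrad.** This rule maximizes $\min_ig_i^Tv$ over the ball $\|v-\bar g\|\le c\|\bar g\|$, where $\bar g=(g_1+g_2)/2$. The maximizer of $g_1^Tv$ over this ball has weights

$$
\tilde\nu=\Big(1+c\sqrt{\mathbf 1^TG\mathbf 1/G_{11}},\ 1\Big).
$$

It is the CAGrad solution whenever $(G\tilde\nu)_1<(G\tilde\nu)_2$. Let $k=c+2$ and $G_0=\operatorname{diag}(1,k^2-1)$. Then $G_0\tilde\nu=(1+ck,\,k^2-1)$ is positive and satisfies this inequality. For $b=(1,-1-ck)$ we get $b^T\tilde\nu'=ck(c^2-1)/2\ne0$. ∎

Along the runs of both theorems, (5) is feasible and the gradients are nonzero. In Theorem 4.2 this is because $G$ is positive definite. In Theorem 4.3 it is because increasing $\theta_{o,0}$ improves both objectives.

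*Proof of Corollary 5.2.* Suppose first that $\omega$ is not constant, and let $w$ be its largest entry below one. Take the MDP of Theorem 4.3 for the preference $(1,w)$. Give objective $i$ the reward $R_1$ if $\omega_i=1$, and the reward $R_2$ otherwise. Then (5) reduces to the two-objective problem.

Now let $N\ge3$ and $\omega=(1,\dots,1)$. Take two disjoint copies of the MDP for the preference $(1,1/\sqrt2)$. Objective 1 earns $R_1$ in the first copy only, and objective 2 earns $R_1$ in the second copy only. All other objectives earn $R_2$ in both.

When the copies have equal parameters, the gradients are proportional to $(g_1,0)$, $(0,g_1)$, and $(g_2,g_2)$. By symmetry, the unique solution of (5) has the form $(v,v)$, and the constraints become

$$
g_1^Tv\ge\epsilon_t\|g_1\|,\qquad g_2^Tv\ge\epsilon_t\|g_2\|/\sqrt2.
$$

The copies therefore remain equal. Each performs a run of two-objective CoMOGA, with step sizes within a factor of four of the original ones. In both cases, Theorem 4.3 gives a limit that is strictly dominated in all $N$ objectives. ∎

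*Proof of Corollary 5.3.* We may take $\tilde\nu=(G_{11}^{-1/2},\,k(z)G_{22}^{-1/2})$. Evaluate at $G_{11}=G_{22}=1$ and $G_{12}=z$, with $b=(k,-1)$. In the direction $bb^T$, the cosine has derivative $-k-z(1+k^2)/2$. Hence

$$
2\,b^T\tilde\nu'=k(1-k^2)+\big(2k+z(1+k^2)\big)\frac{dk}{dz}=(1+kz)^2\frac{da}{dz},\qquad a(z):=\frac{k(k+z)}{1+kz}.
$$

Positivity of the two gains gives $1+kz>0$ and $k+z>0$. If IIA is violated nowhere, $a$ is therefore a positive constant.

For the chosen direction $v=\nu_1g_1+\nu_2g_2$, we have $a=\nu_2\,g_2^Tv/(\nu_1\,g_1^Tv)$. Thus $v$ is a positive multiple of $g_1/(g_1^Tv)+a\,g_2/(g_2^Tv)$. This is the optimality condition of the stated concave program. ∎
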